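\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^{*}}
\newcommand{\X}{\mathbf{X}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Fitting Two-Component Location-Scale Gaussian Mixtures in Logarithmically Many Iterations, from Over-specified to Separated}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The EM algorithm needs polynomially many iterations on a symmetric two-component location-scale Gaussian mixture whose components nearly coincide. Ren, Cui, Sanghavi and Ho showed that an exponentially increasing step size reduces this to a logarithmic number. Their theorem assumes that the two true components are exactly equal, starts near the truth, and controls only the best iterate. We remove these three restrictions by moving to the natural parameter and adding an acceptance test for each step. For every true parameter of bounded signal-to-noise ratio and every sample size $n\gtrsim d$, all iterates after the first $\mathcal O(\log n)$ attain the local minimax rate, with no logarithmic loss. Above the statistical radius they converge linearly to the global maximum likelihood estimator. The rates extend to two general locations. We also show that the number of matrix--vector products needed to attain them is $\Theta(\log d)$ for all $d\lesssim n\le\exp(d^{1/4})$.
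\end{abstract}

\section{Introduction}
When a Gaussian mixture is fitted with more components than the data support, its Fisher information degenerates, and both estimation and optimization slow down. The standard test case is the model $\frac12\N(-\theta,\sigma^2I_d)+\frac12\N(\theta,\sigma^2I_d)$ with $\theta$ and $\sigma$ unknown. For $n$ observations with true location $\ts=0$, Dwivedi et al.~\cite{Dwivedi} showed that EM reaches an error of about $n^{-1/8}$ in about $n^{3/4}$ iterations if $d=1$. If $d\ge2$, it reaches an error of about $(d/n)^{1/4}$ in about $(n/d)^{1/2}$ iterations. Ren et al.~\cite{Ren} introduced the Exponential Location Update (ELU), which eliminates $\sigma$ and runs gradient descent with step sizes $\eta/\beta^t$. By their Theorem~1, one of the first $\mathcal O(\log(n/d))$ iterates reaches these radii, up to a factor $\log^{10}n$ if $d=1$. That theorem concerns the single parameter $\ts=0$ and a start near it, and later iterates may diverge.

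Other fast methods have been analyzed for known variance. The results on Polyak steps~\cite{Polyak} and exponential steps~\cite{Ho} are local, and treat the low and the high signal regimes separately. Ho et al.~\cite[Appendix F]{Ho} single out the regime in between as the difficult one; for generalized linear models they conjecture that logarithmically many iterations still suffice there. Wang et al.~\cite{Wang} obtain local linear convergence for the population loss of over-specified mixtures with separated true components. A guarantee for all bounded signal strengths is known for EM, again with known variance. Wu and Zhou~\cite{WuZhou} prove that randomly initialized EM is minimax optimal up to logarithmic factors after $\mathcal O(\sqrt n)$ iterations, and that it converges to the maximum likelihood estimator (MLE) when $\|\ts\|\gtrsim(d\log^3 n/n)^{1/4}$. Moment and spectral estimators~\cite{WuYang,WuZhou} attain minimax rates at low cost, but they do not maximize the likelihood. This leaves the following question:

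\begin{quote}
\emph{Can one first-order method maximize the location-scale likelihood to optimal statistical accuracy in logarithmically many iterations, without knowing whether the model is over-specified, weakly separated or well separated?}
\end{quote}

\noindent\textbf{Contribution.} We show that it can. The method, Safeguarded ELU (S-ELU), increases its step size geometrically while the steps pass a test, and decreases it otherwise. Each iteration costs $\mathcal O(nd)$, as for ELU. Theorem~\ref{thm:main} compares with the main theorem of~\cite{Ren} as follows, where $\delta$ is the failure probability and $R$ is any fixed number.

\begin{center}
\begin{tabular}{lll}
\hline
 & ELU \cite[Theorem 1]{Ren} & S-ELU (Theorem~\ref{thm:main})\\
\hline
true location & $\ts=0$ & any $\|\ts\|\le R\sigma^*$\\
initialization & near $\ts$ & uses no knowledge of $\ts$\\
step parameters & tied to the initial error & any $\beta\in(0,1)$\\
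iterates controlled & the best one & all after $\mathcal O(\log(n/\delta))$\\
error at $\ts=0$, $d=1$ & $n^{-1/8}\log^{10}(5n/\delta)$ & $n^{-1/8}\log^{1/8}(1/\delta)$\\
sample size & $n\gtrsim d\log(d/\delta)$ & $n\gtrsim d+\log(1/\delta)$\\
convergence to the MLE & not addressed & linear, above the statistical radius\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:passes} determines how many passes over the data are really needed. Every method based on matrix--vector products needs $\Omega(\log d)$ of them, so the count $\mathcal O(\log n)$ is optimal when $n$ is polynomial in $d$. A spectral start achieves $\mathcal O(\log d)$ for all $n\gtrsim d$.

\vspace{0.5em}\noindent\textbf{Beyond symmetric locations:} Appendix~\ref{app:general} proves the same rates and iteration count for two unrelated locations. This model was examined in~\cite{Ren} by simulation only.

\vspace{0.5em}\noindent\textbf{Organization.} Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:alg} gives the algorithm and the theorems, and Section~\ref{sec:sketch} outlines the proof. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

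\vspace{0.5em}\noindent\textbf{Notation.} The norm $\|\cdot\|$ is the Euclidean or operator norm, $\ell(x,y)=\min\{\|x-y\|,\|x+y\|\}$, and $\E_n$ is the sample average. Positive constants $c,C$ may change from line to line. Unless a subscript indicates otherwise, they depend only on $R$ and $\beta$. We write $x\lesssim y$ for $x\le Cy$. We write $x\asymp y$ if $x=ky$ for some $k\in[c,C]$, and we use this also for quantities that change sign.

\section{Symmetric Two-Component Location-Scale Gaussian Mixtures}
\subsection{Problem Settings}\label{sec:setting}
Let $X_1,\dots,X_n$ be independent draws from $\frac12\N(-\ts,(\sigma^*)^2I_d)+\frac12\N(\ts,(\sigma^*)^2I_d)$, with both parameters unknown. The algorithm is scale equivariant, so we normalize $\sigma^*=1$. For $\delta\in(0,1/2]$ put
\[
s=\|\ts\|,\qquad \kappa=\frac1d,\qquad \eps=\sqrt{\frac{d+\log(1/\delta)}{n}},\qquad
m=\begin{cases}4,&d=1,\\2,&d\ge2,\end{cases}\qquad \rho=\eps^{1/m}.
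\]
We call $\rho$ the statistical radius. Let $\Sigma_n=\E_nXX^\top$, $a_n=\kappa\operatorname{tr}\Sigma_n$, $a^*=\E a_n=1+\kappa s^2$ and $A=\Sigma_n-a_nI_d$.

\vspace{0.5em}\noindent\textbf{The likelihood in the natural parameter:} With $v=\sigma^2$ and $w=\theta/v$, the average negative log-likelihood is, up to an additive constant,
\[
\Ln(\theta,\sigma)=\Big\{\frac d2\log v+\frac{da_n}{2v}+\frac{v\|w\|^2}{2}\Big\}-\E_n\log\cosh(w^\top X).
\]
Let $\Phi_{a_n}(w)$ be the minimum of the term in braces over $v>0$. The unique minimizer is $v_{a_n}(w)$, where
\begin{equation}\label{eq:v}
v_a(w)=\frac{2a}{1+\sqrt{1+4\kappa a\|w\|^2}}\qquad\text{solves}\qquad v+\kappa v^2\|w\|^2=a .
\end{equation}
Maximum likelihood is therefore the unconstrained minimization of $F_n$ below, whose population version is $F$:
\[
F_n(w)=\Phi_{a_n}(w)-\E_n\log\cosh(w^\top X),\qquad F(w)=\Phi_{a^*}(w)-\E\log\cosh(w^\top X).
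\]
Equation~\eqref{eq:v} is the relation $\sigma^2=a_n-\|\theta\|^2/d$ used in~\cite{Ren}, so $F_n$ is the ELU objective in new coordinates. Its gradient
\begin{equation}\label{eq:grad}
\nabla F_n(w)=v_{a_n}(w)\,w-\E_n[X\tanh(w^\top X)]
\end{equation}
is the current location minus its EM update. Since $v_{a^*}(\ts)=1$, the true parameter is $w=\ts$. The difference $F(w)-F(\ts)$ is the Kullback--Leibler divergence from the true mixture to the one with variance $v_{a^*}(w)$ and location $v_{a^*}(w)w$.

\subsection{Safeguarded Exponential Location Update (S-ELU) algorithm}\label{sec:alg}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: S-ELU.} \quad\textbf{Input:} $\beta\in(0,1)$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item Set $\eta_0=1/a_n$. If $d=1$, set $w^0=a_n^{-1/2}$. If $d\ge2$, set $w^0=(\delta/n)^6a_n^{-1/2}u_0$, where $u_0$ is uniform on the unit sphere and independent of the data.
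\item For $t=0,1,\dots$, let $g=\nabla F_n(w^t)$ and test whether
\[
\eta_t\|g\|\le\tfrac12\|w^t\|\qquad\text{and}\qquad F_n(w^t-\eta_tg)\le F_n(w^t)-\tfrac12\eta_t\|g\|^2 .
\]
If both hold, \emph{accept}: $w^{t+1}=w^t-\eta_tg$ and $\eta_{t+1}=\eta_t/\beta$.\\
Otherwise \emph{reject}: $w^{t+1}=w^t$ and $\eta_{t+1}=\beta\eta_t$.
\item Report $(\sigma^t)^2=v_{a_n}(w^t)$ and $\theta^t=(\sigma^t)^2w^t$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent\textbf{Remarks on the algorithm:} Until the first rejection, the step size is $\eta_0/\beta^t$, as in ELU. Rejected steps count as iterations. The second test is Armijo's condition~\cite{Armijo}. The idea of enlarging an EM-type step geometrically while the likelihood improves goes back to Salakhutdinov and Roweis~\cite{SR}. For $d\ge2$, the start is the one-component fit, split very slightly in a random direction. That a small random start imitates a spectral method is known from low-rank matrix recovery~\cite{SS}.

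\begin{theorem}\label{thm:main}
Fix $R\ge2$ and $\beta\in(0,1)$. There are constants $c,C,K$, depending only on $R$ and $\beta$, with the following property. Let $s\le R$ and $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$, statements (a)--(c) hold for all $t\ge C\log(n/\delta)$, and (d) holds as well.
\begin{itemize}
\item[(a)] (Univariate setting) If $d=1$, then
\[
\ell(\theta^t,\ts)\le C\min\Big\{\eps^{1/4},\frac{\eps}{s^3}\Big\},\qquad |(\sigma^t)^2-1|\le C\min\Big\{\eps^{1/2},\frac{\eps}{s^2}\Big\}.
\]
\item[(b)] (Multivariate setting) If $d\ge2$, then
\[
\ell(\theta^t,\ts)\le C\min\Big\{\eps^{1/2},\frac{\eps}{s}\Big\},\qquad |(\sigma^t)^2-1|\le C\sqrt{\frac{\log(1/\delta)}{nd}} .
\]
\item[(c)] (Likelihood) We have $\Ln(\theta^t,\sigma^t)-\min\Ln\le C\eps^2$. If $s\ge K\rho$, the global MLE $(\widehat\theta,\widehat\sigma)$ is unique up to the sign of $\widehat\theta$, and
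\[
\ell(\theta^t,\widehat\theta)+|(\sigma^t)^2-\widehat\sigma^2|\le e^{-ct}.
\]
\item[(d)] (Over-specified setting) If $s\le K\rho$, then (a), (b) and the first bound in (c) hold for all $t\ge C\log(1/\eps)$, from every start with $\|w^0\|\le2R$.
\end{itemize}
\end{theorem}

The proof is outlined in Section~\ref{sec:sketch} and given in Appendix~\ref{app:main}.

\vspace{0.5em}\noindent\textbf{Comparing to ELU and EM:} At $\ts=0$, part (d) gives the radii of~\cite[Theorem 1]{Ren} in the same $\mathcal O(\log(n/d))$ iterations. It does so without the factor $\log^{10}n$ and without early stopping. For $K\rho\le s\ll1$, the EM guarantee of~\cite[Theorem 2]{WuZhou} assumes known variance and a logarithmically larger signal, and uses order $s^{-2}\log n$ iterations. The contraction rate in part (c) does not depend on $s$, $n$ or $d$.

\vspace{0.5em}\noindent\textbf{Minimax optimality of the radii:} Fix $\delta$. For $d\ge2$, even with known variance, the minimax risk is of order $(d/n)^{1/4}$ over $\|\ts\|\le R$, and of order $\min\{s,s^{-1}\sqrt{d/n}\}$ over $\|\ts\|=s$ \cite[(18)--(19)]{WuZhou}. The rate $(nd)^{-1/2}$ is that of estimating a variance from $nd$ centered Gaussian observations. For $d=1$, Appendix~\ref{app:pop} ends with a two-point argument that matches both bounds in (a) around every $s$.

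\vspace{0.5em}\noindent\textbf{Optimality of the number of iterations:} Let $\X\in\mathbb R^{n\times d}$ be the data matrix. A \emph{$T$-product algorithm} is given $a_n$ and may adaptively request $T$ products $\X x$ or $\X^\top y$. It may randomize and perform arbitrary other computations. A likelihood gradient, an EM step, or an iteration of ELU or S-ELU takes a bounded number of such products.

\begin{theorem}\label{thm:passes}
\begin{itemize}
\item[(a)] Let $d\ge2$. Under the assumptions of Theorem~\ref{thm:main}, one can compute a start $w^0$ with $\mathcal O(\log(d/\delta))$ products such that, with probability at least $1-\delta$, the bounds of Theorem~\ref{thm:main}(b) hold for all $t\ge0$.
\item[(b)] There is a universal $d_0$ with the following property. Let $d\ge d_0$, $q\ge1$, $q^2d\le n\le\exp(d^{1/4})$ and $s^2=q\sqrt{d/n}$. For every $T$-product algorithm with $T\le\log d/(8\log(8q))$, there is a $\ts$ of norm $s$ at which its output $\widetilde\theta$ satisfies $\Pp(\ell(\widetilde\theta,\ts)\le s/2)\le1/4$.
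\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:passes}. For fixed $\delta$, the radius in Theorem~\ref{thm:main}(b) is $\mathcal O(s/q)$ at this signal strength. Taking $q$ to be a large constant shows that $\Theta(\log d)$ products are necessary and sufficient. In particular, the count $\mathcal O(\log(n/d))$ of~\cite{Ren} cannot hold uniformly in $\ts$ when $n=d^{1+o(1)}$.

Part (a) adapts the spectral estimator of~\cite{WuZhou} and uses a standard Krylov argument. Part (b) uses the truncated likelihood method that Simchowitz et al.~\cite{SER} developed for spiked Wigner matrices; see also~\cite{KW} for adaptive measurements of a spike $uv^\top$. The additional issues here are the unbalanced shape of $\X$ and the exact knowledge of $a_n$.

\subsection{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}
As in~\cite{Ren,Ho}, we combine a homogeneous condition on $F$ with a stability condition on $F_n-F$. Here $F$ is not convex, and both conditions must hold uniformly as $s\to0$. Put $\alpha=2m-2$, and for a point $w$ write
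\[
r=\|w\|,\qquad \omega=r+s+\rho,\qquad D=(r+s)^{m-1}\ell(w,\ts),\qquad G=F_n(w)-F_n(\ts).
\]
In the two definitions, $B\ge2R$ is a constant.

\begin{definition}[Homogeneous condition]\label{def:hom}
The function $F$ is homogeneous if, for $r\le2B$ and every $\gamma\in(0,1]$,
\begin{gather}
F(w)-F(\ts)\asymp D^2,\label{eq:growth}\\
\|\nabla F(w)\|\ge c_\gamma(r+s)^{m-1}D\qquad\text{whenever } r\ge\gamma s,\label{eq:PL}\\
\|\nabla^2F(w)\|\lesssim(r+s)^{\alpha},\qquad\|\nabla^3F(w)\|\lesssim(r+s)^{\alpha-1}.\label{eq:smooth}
\end{gather}
\end{definition}

\begin{definition}[Stability condition]\label{def:stab}
The sample is stable if every $w$ with $F_n(w)\le\max_{\|w'\|\le2R}F_n(w')$ has $r\le B$, and
\begin{gather}
|a_n-a^*|\lesssim\sqrt{\log(1/\delta)/(nd)},\qquad\|\Sigma_n-I_d-\ts(\ts)^\top\|\lesssim\eps,\label{eq:mom}\\
\|\nabla^2F_n(w)-\nabla^2F(w)\|\lesssim\eps(r+\rho)^{m-2}\qquad\text{for } r\le2B.\label{eq:hess}
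\end{gather}
\end{definition}

From now on $\eps$ is below a sufficiently small constant, as the assumption on $n$ allows. Call an iteration \emph{long} if it is accepted and $\eta_t\,\omega(w^t)^\alpha\ge c_*$, where $c_*$ is a constant chosen in the proof of the next result.

\begin{proposition}\label{prop:descent}
Suppose that both conditions hold and that $\|w^0\|\le2R$.
\begin{itemize}
\item[(a)] For $r\le B$ we have $cD^2-C\eps^2\le G\le CD^2+C\eps^2$.
\item[(b)] At least $ct-C\log(1/\eps)$ of the first $t$ iterations are long.
\item[(c)] For each $\gamma\in(0,1]$, at most $C_\gamma\log(1/\eps)$ long iterations start from a point with $r\ge\gamma s$ and $G>C_\gamma\eps^2$.
\end{itemize}
\end{proposition}

\noindent\textbf{Verifying the homogeneous condition:} We write $x\tanh x$ as a positive mixture of the functions $1-e^{-ux^2}$. This determines the sign and size of the radial derivative of $F$ on the whole ball, for all $s$ at once.

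\begin{lemma}\label{lem:pop}
For every constant $B\ge2R$, the function $F$ is homogeneous.
\end{lemma}

\noindent\textbf{Verifying the stability condition:} For $d=1$, the fluctuation of the second moment cancels in $\nabla^2F_n$, which produces the factor $(r+\rho)^2$ in~\eqref{eq:hess}. In every dimension, our truncation level enters only a lower-order term, so no logarithm is lost.

\begin{lemma}\label{lem:stab}
There is a constant $B\ge2R$ for which the sample is stable with probability at least $1-\delta/4$.
\end{lemma}

\noindent\textbf{Leaving the origin:} It remains to handle the region $r<\gamma s$ around the stationary point $0$. For $d\ge2$, let $u_1$ be a top unit eigenvector of $A$. We show that, whichever steps are accepted, the iterate cannot grow without aligning with $u_1$.

\begin{lemma}\label{lem:escape}
There are constants $\gamma\in(0,1]$ and $K_0\ge1$ with the following property. Suppose that the sample is stable and $s\ge K_0\rho$. If $d\ge2$, suppose also that $|u_0^\top u_1|\ge\delta/(2\sqrt d)$. Then at most $C\log(n/\delta)$ long iterations of Algorithm~1 start from a point with $r<\gamma s$.
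\end{lemma}

Together these results give $G\lesssim\eps^2$ after $\mathcal O(\log(n/\delta))$ iterations. Since $F_n(w^t)$ never increases, the bound persists. It implies $D\lesssim\eps$, which is the claimed rate.

\section{Conclusion}\label{sec:conclusion}
With a safeguard, the exponential step size attains the local minimax rates of the two-component location-scale model in logarithmically many iterations, at every bounded signal strength. It also computes the MLE once the signal exceeds a constant multiple of the statistical radius. These results concern the safeguarded algorithm, and we claim nothing new about the original ELU iterates. Our constants depend on $R$. Below the statistical radius we bound the likelihood gap, but do not prove convergence to the exact MLE. The diagonal covariance model discussed in~\cite{Ren} is not covered.

\appendix
\begin{center}{\bf\Large Supplement}\end{center}

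\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The function $v_a(w)$ in~\eqref{eq:v} is smooth in $(a,\kappa,r^2)$. On the range $a\in[1/2,2+R^2]$, $\kappa\in[0,1]$, $r\le2B$, it is bounded away from zero, and its derivatives of any fixed order are bounded independently of $d$. Also $\nabla\Phi_a(w)=v_a(w)w$. Throughout, $Z\sim\N(0,1)$.

\subsection{Proof of Lemma~\ref{lem:pop}}\label{app:pop}
By evenness and continuity we may assume $r>0$ and $b:=w^\top\ts/r\ge0$. Put $\Delta=\sqrt{s^2-b^2}$, so that $\ell(w,\ts)^2=(r-b)^2+\Delta^2$. Define
\[
H(\tau,v)=\E[Y\tanh(rY)],\qquad Y\sim\N(\sqrt\tau,v),
\]
and let $h=H(b^2,1)$ and $\theta=v_{a^*}(w)r$. The radial derivative of $F$ is $\partial_rF=\theta-h$.

If $Y=\xi vr+\sqrt vZ$ with a uniform sign $\xi$, then $\E[\xi\mid Y]=\tanh(rY)$. Since $y\tanh(ry)$ is even, this gives
\begin{equation}\label{eq:self}
H((vr)^2,v)=\E[\xi Y]=vr .
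\end{equation}
With $c_k=(k-\frac12)\pi$, the partial fraction expansion of $\tanh$ gives
\[
x\tanh x=\sum_{k\ge1}\frac{2x^2}{x^2+c_k^2}=\int_0^\infty(1-e^{-ux^2})\,\nu(du),\qquad \nu(du)=2\sum_{k\ge1}c_k^2e^{-c_k^2u}\,du .
\]
Here $\int u\,d\nu=1$ and $\int u^2\,d\nu=2/3$. Put $J=1+2ur^2v$ and $Q=\E e^{-ur^2Y^2}=J^{-1/2}e^{-ur^2\tau/J}$. Then $H=r^{-1}\int(1-Q)\,d\nu$. For bounded $r,\tau,v$, differentiation yields
\begin{equation}\label{eq:H}
\partial_\tau H=r\int\frac{uQ}{J}\,d\nu\asymp r,\qquad(\partial_\tau-\partial_v)H=2\tau r^3\int\frac{u^2Q}{J^2}\,d\nu\asymp\tau r^3 .
\end{equation}
The upper bounds use $Q\le1\le J$, and the lower bounds follow by restricting to $u\in[1,2]$.

By~\eqref{eq:self} and the first part of~\eqref{eq:H},
\begin{equation}\label{eq:I1}
I_1:=1-h/r=\big(H(r^2,1)-H(b^2,1)\big)/r\asymp r^2-b^2 .
\end{equation}
Next let $v_1>0$ solve $v_1+v_1^2r^2=1+b^2$, and let $\theta_1=v_1r$. As a function of $r$, $\theta_1$ has derivative $v_1/(1+2v_1r^2)\asymp1$, and it equals $r$ at $r=0$ and at $r=b$. Hence $\theta_1\asymp r$ and $\theta_1-b\asymp r-b$. The points $(\theta_1^2,v_1)$ and $(b^2,1)$ both lie on the line $\tau+v=1+b^2$. Integrating the second part of~\eqref{eq:H} along this line, we get
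\begin{equation}\label{eq:one}
\theta_1-h=H(\theta_1^2,v_1)-H(b^2,1)\asymp r^3(\theta_1^4-b^4)\asymp r^3(r^4-b^4).
\end{equation}
Since $1+b^2=\theta_1/r+\theta_1^2$, it follows that
\begin{equation}\label{eq:I2}
I_2:=1+b^2-h/r-h^2=(\theta_1-h)(1/r+\theta_1+h)\asymp r^2(r^4-b^4).
\end{equation}

\subsubsection{Univariate setting}
Here $b=s$ and $\theta=\theta_1$, so~\eqref{eq:one} says that
\begin{equation}\label{eq:Fprime}
F'(r)\asymp r^3(r^4-s^4).
\end{equation}
As $D\asymp|r^4-s^4|$, this gives~\eqref{eq:PL}, and integration from $s$ to $r$ gives~\eqref{eq:growth}. The function $F'$ is smooth jointly in $(w,\ts)\in\mathbb R^2$, and is $\mathcal O((r+s)^7)$. Its Taylor polynomial of degree six at the origin therefore vanishes, which gives~\eqref{eq:smooth}.

\subsubsection{Multivariate setting}
By~\eqref{eq:v}, $\theta/r+\kappa\theta^2=1+\kappa s^2$. Subtracting $h/r+\kappa h^2$, we find
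\[
(\theta-h)\big(1/r+\kappa(\theta+h)\big)=(1-\kappa)I_1+\kappa I_2+\kappa\Delta^2 .
\]
We have $\kappa\le1/2$. By~\eqref{eq:I1} and~\eqref{eq:I2}, $I_2$ has the sign of $I_1$ and $|I_2|\lesssim|I_1|$. Thus
\begin{equation}\label{eq:radial}
\partial_rF=r\big(k_1(r^2-b^2)+k_2\kappa\Delta^2\big)\qquad\text{with } k_1,k_2\asymp1 .
\end{equation}
Let $p=\E\tanh(rb+rZ)=\int_0^{rb}\E\operatorname{sech}^2(x+rZ)\,dx\asymp rb$. By Stein's lemma, $\E[X\tanh(w^\top X)]$ equals $p\ts$ plus a multiple of $w$. So the component of $\nabla F$ orthogonal to $w$ has norm $p\Delta\asymp rb\Delta$.

\vspace{0.5em}\noindent\textbf{Proof of~\eqref{eq:growth}:} The function $F$ depends on $w$ only through $(r,b)$, and $\partial_bF=-rp\asymp-r^2b$. Move first from $(r,b)$ to $(r,s)$, and then to $(s,s)$ using~\eqref{eq:radial}. This gives
\[
F(w)-F(\ts)\asymp4r^2\Delta^2+(r^2-s^2)^2=\|w-\ts\|^2\|w+\ts\|^2\asymp D^2 .
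\]

\noindent\textbf{Proof of~\eqref{eq:PL}:} Let $r\ge\gamma s$, and let constants depend on $\gamma$. If $b\le r/2$, then~\eqref{eq:radial} gives $\partial_rF\gtrsim r^3\gtrsim(r+s)D$. If $b>r/2$, the orthogonal component gives $r^2\Delta\lesssim\|\nabla F\|$. Since $\Delta\le r/\gamma$, \eqref{eq:radial} then gives $r^2|r-b|\lesssim|\partial_rF|+r\Delta^2\lesssim\|\nabla F\|$. Adding the last two bounds proves the claim.

\vspace{0.5em}\noindent\textbf{Proof of~\eqref{eq:smooth}:} We have $\nabla^2F(0)=\kappa s^2I_d-\ts(\ts)^\top$, and $\nabla^3F(0)=0$ by evenness. Moreover $\|\nabla^4F\|\lesssim1$ on the ball, because $\log\cosh$ has a bounded fourth derivative and $\E(u^\top X)^4\lesssim1$ for unit $u$. Taylor's theorem finishes the proof. \qed

\vspace{0.5em}\noindent\textbf{Sharpness of Theorem~\ref{thm:main}(a):} Let $d=1$, fix $\delta$, and take $w=s+c\eps/(s+\rho)^3$ with $c$ small. By~\eqref{eq:growth}, the mixtures with location and variance $(s,1)$ and $(\theta_1,v_1)$ are at divergence at most $1/(2n)$. Their locations differ by $\theta_1-s\asymp\eps/(s+\rho)^3$, and their variances by $\theta_1^2-s^2\asymp\eps/(s+\rho)^2$. By Le Cam's two-point bound, every estimator makes errors of these orders, with constant probability, at one of the two points.

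\subsection{Proof of Lemma~\ref{lem:stab}}
The bounds~\eqref{eq:mom} are the usual tail bounds for a noncentral chi-square variable and for a sub-Gaussian sample covariance~\cite{Vershynin}. For $d=1$ we also have $|(\E_n-\E)|X||\lesssim\eps$. These hold together with probability at least $1-\delta/8$, and we work on that event.

\vspace{0.5em}\noindent\textbf{Bound on the sublevel set:} Let $M=\sup_{\|u\|=1}\E_n|u^\top X|$. If $d\ge2$, then $M^2\le\|\Sigma_n\|$ gives $a_n-\kappa M^2\ge1-\kappa-C\eps$. If $d=1$, then $a_n-M^2\ge\operatorname{Var}|s+Z|-C\eps$, and this variance is continuous and positive on $s\in[0,R]$. In both cases there is a constant $c_1>0$ with $a_n-\kappa(M+c_1)^2\ge c_1$.

Write $v=v_{a_n}(w)$. If $vr\le M+c_1$, then $v=a_n-\kappa(vr)^2\ge c_1$, and so $r\le C$. By~\eqref{eq:grad}, $\partial_rF_n\ge vr-M\ge c_1$ for all $r>C$. Also $-M\le\partial_rF_n\le a_nr$ everywhere. Integrating along rays from $0$ produces the constant $B$.

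\vspace{0.5em}\noindent\textbf{Reduction of~\eqref{eq:hess}:} We have
\[
\nabla^2F_n(w)=\big(\nabla^2\Phi_{a_n}(w)-a_nI_d\big)-A+\E_n[XX^\top\tanh^2(w^\top X)].
\]
The first term is the Jacobian of $-\kappa v_a(w)^2r^2w$ at $a=a_n$. Its derivative in $a$ is $\mathcal O(r^2)$, so it is within $C\eps r^2$ of its population version. The matrix $A$ and its population version vanish if $d=1$, and differ by at most $C\eps$ otherwise. It therefore suffices to show that, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:emp}
\|(\E_n-\E)[XX^\top\tanh^2(w^\top X)]\|\lesssim\eps(r+\rho)^{m-2}\qquad\text{for all } r\le2B .
\end{equation}

\noindent\textbf{Truncation:} It is enough to bound the quadratic form at each $u$ in a $1/4$-net of the sphere with at most $9^d$ points. Fix such a $u$, and put $W=(u^\top X)^2$ and $L=\log(16\cdot9^d/\delta)\lesssim n\eps^2$. As $\E e^{W/4}\le C$, there is $U\asymp\log(1/\eps)$ with $\E e^{(W-U)_+/4}\le1+\eps^2$. Hence $\E(W-U)_+\le4\eps^2$. By Markov's inequality, $\E_n(W-U)_+\le4(\eps^2+L/n)$ with probability at least $1-e^{-L}$. Replacing $W$ by $W\wedge U$ thus costs $\mathcal O(\eps^2)$, uniformly in $w$, and $\eps^2\le\eps\rho^{m-2}$.

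For the truncated part we use Talagrand's inequality in the following form~\cite{Bousquet}. If a separable class of functions satisfies $|f|\le U'$ and $\E f^2\le V$, then $S=\sup_f|(\E_n-\E)f|$ obeys
\[
S\le2\E S+C\sqrt{VL/n}+CU'L/n\qquad\text{with probability at least } 1-e^{-L}.
\]

If $d\ge2$, take $f_w=(W\wedge U)\tanh^2(w^\top X)$, so that $V\lesssim1$ and $U'=U$. The function $\tanh^2$ is $1$-Lipschitz and vanishes at $0$. Symmetrization with signs $e_i$ and the contraction inequality give
\[
\E S\lesssim\E\Big\|\frac1n\sum_ie_i(W_i\wedge U)X_i\Big\|\le\sqrt{\E[W^2\|X\|^2]/n}\lesssim\sqrt{d/n}.
\]
So $S\lesssim\eps+\eps^2\log(1/\eps)\lesssim\eps$.

If $d=1$, take $f_w(x)=(x^2\wedge U)\tanh^2(wx)/(w^2+\rho^2)$. Then $f_w\le\min\{x^4,U/\rho^2\}$, so $V\lesssim1$ and $U'L/n\lesssim\eps^{3/2}\log(1/\eps)\lesssim\eps$. Each $f_w$ is even, vanishes at $0$, and satisfies $|f_w'(x)|\le4|x|^3$ almost everywhere. Hence
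\[
\E S\le\int_0^\infty4x^3\,\E\big|(\E_n-\E)\mathbf 1\{|X|>x\}\big|\,dx\le\frac4{\sqrt n}\int_0^\infty x^3\sqrt{\Pp(|X|>x)}\,dx\lesssim\eps ,
\]
and again $S\lesssim\eps$. A union bound over the net proves~\eqref{eq:emp}. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}
Since $F_n(w^t)$ is nonincreasing, all iterates have $r\le B$. Both $\nabla F_n$ and $\nabla F$ vanish at $0$. So~\eqref{eq:hess}, \eqref{eq:smooth} and $\eps=\rho^m$ give, for $r\le2B$,
\begin{equation}\label{eq:dev}
\|\nabla F_n(w)-\nabla F(w)\|\lesssim\eps\,\omega^{m-1},\qquad\|\nabla^2F_n(w)\|\lesssim\omega^\alpha .
\end{equation}

\noindent\textbf{Part (a):} Integrate the first bound along the segment from $w$ to the nearer of $\pm\ts$. This gives
\[
|G-(F(w)-F(\ts))|\lesssim\eps\,\omega^{m-1}\ell(w,\ts)\lesssim\eps(D+\eps).
\]
For the last step, treat the cases $r+s\ge\rho$ and $r+s<\rho$ separately. Now apply~\eqref{eq:growth}.

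\vspace{0.5em}\noindent\textbf{Part (b):} We count steps in a way familiar from line-search analysis (see, e.g.,~\cite{BCS}), but with a smoothness constant that moves with the iterate. Let $\Lambda(w)=C_1\omega^\alpha$, with $C_1$ so large that $\|\nabla^2F_n(w')\|\le\Lambda(w)/2$ whenever $\|w'\|\le3r/2$ and $r\le B$. Then $\|\nabla F_n(w)\|\le\Lambda(w)r/2$. Put $z_t=\eta_t\Lambda(w^t)$. If $z_t\le1$, the proposed step has length at most $z_tr/2$, and by Taylor's theorem it passes both tests.

Choose $c_0\in(0,\beta^{5/2}]$ with $(1\pm c_0/2)^\alpha\in[\beta^{1/2},\beta^{-1/2}]$, and set $c_*=c_0/C_1$. An iteration is then long exactly when it is accepted and $z_t\ge c_0$. Consider $\Psi_t=|\log(z_t/\beta)|$.
\begin{itemize}
\item At a rejection, $z_t>1$ and $z_{t+1}=\beta z_t$. So $\Psi$ falls by $\log(1/\beta)$.
\item At an accepted step with $z_t<c_0$, we have $\beta^{-1/2}z_t\le z_{t+1}\le\beta^{-3/2}z_t\le\beta$. So $\Psi$ falls by at least $\frac12\log(1/\beta)$.
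\item At a long step, $\omega$ changes by a factor in $[1/2,3/2]$. So $\Psi$ rises by at most $C$.
\end{itemize}
Since $\Psi_t\ge0$ and $\Psi_0\lesssim\log(1/\eps)$, the claim follows.

\vspace{0.5em}\noindent\textbf{Part (c):} Let constants depend on $\gamma$. Suppose that $r\ge\gamma s$ and $G>C_\gamma\eps^2$ with $C_\gamma$ large. By (a), $D^2\gtrsim G$, and $D/\eps$ exceeds any prescribed constant. In particular $(r+s)^m\ge D\ge\rho^m$, so $\omega\le2(r+s)$. By~\eqref{eq:PL} and~\eqref{eq:dev},
\[
\|\nabla F_n(w)\|\ge\omega^{m-1}(cD-C\eps)\gtrsim\omega^{m-1}D .
\]
A long step from $w$ therefore lowers $G$ by at least $\frac12c_*\omega^{-\alpha}\|\nabla F_n(w)\|^2\gtrsim D^2\gtrsim G$. As $G(w^0)\le C$ and $G$ never increases, this happens $\mathcal O(\log(1/\eps))$ times. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}
\subsubsection{Univariate setting}
Take $\gamma=1/(2R^2)$. Then $w^0\ge(2+R^2)^{-1/2}\ge\gamma s$. For $\gamma s\le w\le s/2$, \eqref{eq:Fprime} and~\eqref{eq:dev} give $F_n'(w)\le-cs^7+C\eps s^3$, which is negative if $K_0$ is large. So the iterate does not decrease from such a point. From a point $w>s/2$, the first test keeps the next iterate above $s/4\ge\gamma s$. Hence $w^t\ge\gamma s$ for all $t$.

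\subsubsection{Multivariate setting}
\textbf{Linearization:} By~\eqref{eq:mom},
\begin{equation}\label{eq:A}
\|A+\kappa s^2I_d-\ts(\ts)^\top\|\lesssim\eps\le s^2/K_0^2 .
\end{equation}
For large $K_0$, the top eigenvalue $\lambda$ of $A$ is thus at least $s^2/3$. If $d\ge3$, all other eigenvalues have modulus at most $0.6\lambda$. If $d=2$, the other eigenvalue is $-\lambda$, because $\operatorname{tr}A=0$.

Write $\nabla F_n(w)=-Aw+\Xi(w)$, noting that $-A=\nabla^2F_n(0)$. By~\eqref{eq:smooth} and~\eqref{eq:hess}, $\|\Xi(w)\|\lesssim r(rs+\eps)$ for $r\le s$. So there is a constant $\gamma_1\le1/2$ such that, for all large $K_0$,
\begin{equation}\label{eq:rem1}
\|\Xi(w)\|\le\lambda r/50\qquad\text{for } r\le2\gamma_1s .
\end{equation}
We also have $\Xi(w)=-\kappa v_{a_n}(w)^2r^2w+\E_n[X(w^\top X-\tanh w^\top X)]$. Using $|x-\tanh x|\le|x|^3$ and $\max_i(w^\top X_i)^2\le n\|\Sigma_n\|r^2$, we get
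\begin{equation}\label{eq:rem2}
\|\Xi(w)\|\lesssim nr^3 .
\end{equation}

\noindent\textbf{One step:} Choose the sign of $u_1$ so that $u_1^\top w^0>0$. For an iterate $w$, put
\[
x=u_1^\top w,\qquad y=\|w-xu_1\|,\qquad \tau=\max\{y/x,\,1/2\}.
\]
Consider an accepted step of size $\eta$ from a point satisfying
\begin{equation}\label{eq:good}
x>0,\qquad\|\Xi(w)\|\le\lambda x/40 .
\end{equation}
Put $z=\eta\lambda$, and mark the new quantities by primes. On $u_1^\perp$, the matrix $I_d+\eta A$ has norm at most $1+0.6z$. For $d\ge3$ this is immediate. For $d=2$ it holds because $\|\nabla F_n(w)\|\ge0.975\lambda r$, so that the first test forces $z\le1$. Using $y\le\tau x$ and $1\le2\tau$, we obtain
\[
x'\ge(1+0.975z)x,\qquad y'\le(1+0.65z)\tau x,\qquad r'\le r\min\{1+1.025z,\,3/2\}.
\]
Now $(1+0.975z)/(1+0.65z)\ge1+0.24\min\{z,1/2\}$, and the fifth power of the right side is at least $\min\{1+1.025z,3/2\}$. Therefore
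\begin{equation}\label{eq:align}
y'/x'\le\tau\min\{1,(r/r')^{1/5}\}.
\end{equation}

\noindent\textbf{Induction:} Let $t_1\le\infty$ be the first time at which $r_t\ge\gamma_1s$. We claim that for all finite $t\le t_1$,
\begin{equation}\label{eq:inv}
x_t>0,\qquad\tau_t\le\tau_0,\qquad\tau_t\le\max\{1/2,\ \tau_0(r_0/r_t)^{1/5}\}.
\end{equation}
This is true at $t=0$, and rejections change nothing. By~\eqref{eq:align}, it suffices to check that~\eqref{eq:inv} implies~\eqref{eq:good} for $t<t_1$.

If $\tau_t=1/2$, then $x_t\ge2r_t/\sqrt5$, and~\eqref{eq:rem1} gives~\eqref{eq:good}. Suppose that $\tau_t>1/2$. We have $r_0\le\sqrt2(\delta/n)^6$ and $2\tau_0\le4\sqrt d/\delta\le\sqrt n/\delta$. Hence
\begin{equation}\label{eq:tiny}
r_t\le r_0(2\tau_0)^5\le\sqrt2\,n^{-7/2}.
\end{equation}
Since $r_t\le3\tau_0x_t$, \eqref{eq:rem2} gives $\|\Xi(w^t)\|/x_t\lesssim nr_0^2(2\tau_0)^{11}\lesssim n^{-11/2}$. On the other hand $\lambda\ge K_0^2n^{-1/2}/3$, so~\eqref{eq:good} holds for large $K_0$. This proves~\eqref{eq:inv}.

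\vspace{0.5em}\noindent\textbf{Conclusion:} Before time $t_1$ we have $\omega\le3s$, so a long step has $z\gtrsim1$ and multiplies $x$ by at least $1+c$. No step decreases $x$, and $x_0\gtrsim(\delta/n)^7$. So there are $\mathcal O(\log(n/\delta))$ long steps before $t_1$, and $t_1$ is finite by Proposition~\ref{prop:descent}(b).

For large $K_0$ we have $\gamma_1s\ge\gamma_1K_0n^{-1/4}>\sqrt2\,n^{-7/2}$. Thus $t_1>0$, and~\eqref{eq:tiny} shows that $\tau_{t_1}=1/2$. By the first test, $r_{t_1}\le2\gamma_1s$. At $w=w^{t_1}$ we get $w^\top Aw\ge\lambda(x^2-y^2)\ge0.6\lambda r^2$, and~\eqref{eq:rem1} yields
\[
F_n(w^{t_1})-F_n(0)\le-0.3\lambda r^2+0.01\lambda r^2\le-\gamma_1^2s^4/12 .
\]
The bound $-\gamma_1^2s^4/12$ then holds at all later times. By~\eqref{eq:dev}, $F_n(w)-F_n(0)\ge-Cr^2s^2$ for $r\le s$. Hence $r_t\ge\gamma s$ for all $t\ge t_1$, with a constant $\gamma>0$. \qed

\subsection{Completing the proof}
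For $d\ge2$, a uniform unit vector satisfies $\Pp(|u_0^\top u_1|\le x)\le x\sqrt d$. So with probability at least $1-3\delta/4$, the sample is stable and the condition on $u_0$ in Lemma~\ref{lem:escape} holds. We work on this event. The constant $K\ge K_0$ is fixed in the last step.

\vspace{0.5em}\noindent\textbf{The likelihood gap:} If $s\ge K\rho$, Proposition~\ref{prop:descent}(b), (c) and Lemma~\ref{lem:escape} give $G(w^t)\le C_2\eps^2$ for all $t\ge C\log(n/\delta)$. Here $C_2$ does not depend on $K$.

If $s\le K\rho$, a point with $r<s$ has $D\lesssim\eps$, and hence $G\lesssim\eps^2$. So Proposition~\ref{prop:descent} with $\gamma=1$ gives $G(w^t)\lesssim\eps^2$ for all $t\ge C\log(1/\eps)$, from any start with $\|w^0\|\le2R$.

By stability, $F_n$ attains its minimum, and does so only at points with $r\le B$. At such points $G\ge-C\eps^2$. This proves the first bound in (c).

\vspace{0.5em}\noindent\textbf{The rates:} If $G\lesssim\eps^2$, then $D\lesssim\eps$. Since $D\ge\ell(w,\ts)^m$ and $D\ge s^{m-1}\ell(w,\ts)$, we get
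\[
\ell(w,\ts)\lesssim\frac{\eps}{(s+\rho)^{m-1}},\qquad|r^2-s^2|\lesssim\frac{\eps}{(s+\rho)^{m-2}} .
\]
Implicit differentiation of~\eqref{eq:v} gives $|\partial v/\partial a|\le1$ and $|\partial v/\partial(r^2)|\le\kappa v^2$. Hence $v=v_{a_n}(w)$ satisfies
\[
|v-1|\lesssim\sqrt{\frac{\log(1/\delta)}{nd}}+\frac{\eps}{d\,(s+\rho)^{m-2}},\qquad\ell(vw,\ts)\le\ell(w,\ts)+r|v-1|\lesssim\frac{\eps}{(s+\rho)^{m-1}} .
\]
As $\eps/d\lesssim\sqrt{\log(1/\delta)/(nd)}$, this proves (a), (b) and (d).

\vspace{0.5em}\noindent\textbf{Convergence to the MLE:} Let $s\ge K\rho$. By~\eqref{eq:growth}, $\nabla^2F(\ts)\succeq cs^\alpha I_d$. By~\eqref{eq:smooth}, the same holds, with a smaller $c$, on the ball $\mathcal U$ of radius $c_3s$ around $\ts$, for a small constant $c_3$. On $\mathcal U$, the error in~\eqref{eq:hess} is $\mathcal O(s^\alpha/K^m)$. Every point with $r\le B$ and $G\le C_2\eps^2$ has $\ell(w,\ts)\lesssim s/K^m$.

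Fix $K$ so large that all these points lie in $\pm\mathcal U$, and that $F_n$ is $cs^\alpha$-strongly convex on $\mathcal U$. The global minimizers of $F_n$ then form a single pair $\pm\widehat w$. On $\pm\mathcal U$,
\[
s^\alpha\ell(w,\widehat w)^2\lesssim F_n(w)-F_n(\widehat w)\lesssim s^{-\alpha}\|\nabla F_n(w)\|^2 .
\]
Since $\omega\asymp s$ there, each long step multiplies $F_n(w)-F_n(\widehat w)$ by at most $1-c$. By Proposition~\ref{prop:descent}(b), for $t\ge C\log(n/\delta)$,
\[
\ell(w^t,\widehat w)^2\lesssim s^{-\alpha}\eps^2(1-c)^{ct-C\log(n/\delta)} .
\]
Finally, $s^{-\alpha}\eps^2\lesssim1$, and the location and variance are Lipschitz functions of $w$ on $r\le B$. Adjusting $c$ and $C$ proves (c). \qed

\section{Beyond Symmetric Settings: General Locations}\label{app:general}
\begin{proposition}
Let the data come from $\frac12\N(\theta_1^*,I_d)+\frac12\N(\theta_2^*,I_d)$, and put $\ts=(\theta_1^*-\theta_2^*)/2$. Run Algorithm~1 on $Y_i=X_i-\bar X$, where $\bar X=\E_nX$. Then Theorem~\ref{thm:main} holds, with the likelihood in part (c) taken over mixtures centered at $\bar X$. Up to labelling, the estimates $\bar X\pm\theta^t$ are within $C\eps/(s+\rho)^{m-1}$ of $\theta_1^*$ and $\theta_2^*$ for all $t\ge C\log(n/\delta)$.
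\end{proposition}

\begin{proof}
By translation we may assume $\theta_1^*+\theta_2^*=0$. With probability at least $1-\delta/4$ we have $\|\bar X\|\lesssim\eps$, which is within the claimed rate. The proof of Theorem~\ref{thm:main} uses the data only through stability. So it suffices to transfer the three inputs of Lemma~\ref{lem:stab} from $X$ to $Y$: the bounds~\eqref{eq:mom}, the bound on $\E_n|X|$, and~\eqref{eq:emp}.

Centering changes $\Sigma_n$ by $\bar X\bar X^\top$, changes $a_n$ by $\mathcal O(\eps^2/d)$, and changes $\E_n|X|$ by $\mathcal O(\eps)$. This takes care of the first two. For~\eqref{eq:emp} with $d\ge2$ and a unit vector $u$, note that
\[
|(u^\top Y)^2\tanh^2(w^\top Y)-(u^\top X)^2\tanh^2(w^\top X)|\lesssim\eps\big(1+(u^\top X)^2\big).
\]
The sample average of the right side is $\mathcal O(\eps)$.

For $d=1$, let $\varphi(x)=w^2+x^2\tanh^2(wx)$. Since $|y|\operatorname{sech}^2y\le|\tanh y|$, we have $|\varphi'(x)|\le4|x|\tanh^2(wx)$. Treating $|x|\le1$ and $|x|>1$ separately shows that this is at most $4\varphi(x)$. Hence
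\[
|\E_n\varphi(Y)-\E_n\varphi(X)|\le(e^{4|\bar X|}-1)\,\E_n\varphi(X)\lesssim\eps(r+\rho)^2,
\]
where the last step uses~\eqref{eq:emp} for $X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:passes}}\label{app:passes}
\subsection{Proof of part (a)}
Let $k=\lceil\log_2(4\sqrt d/\delta)\rceil$. Let $u$ maximize $u^\top Au$ over unit vectors in the span of $u_0,Au_0,\dots,A^ku_0$, and let $\mu$ be the maximum. Computing them takes $2(k+1)$ products. Set
\[
\vartheta=\sqrt{\mu_+/(1-\kappa)}\;u,\qquad w^0=\vartheta/(a_n-\kappa\|\vartheta\|^2),
\]
with $w^0=0$ if the denominator is not positive. We work on the event used for Theorem~\ref{thm:main}.

If $s^2\le C_3\eps$, where $C_3$ is a large constant, then $\|A\|\lesssim\eps$ and so $\|\vartheta\|\lesssim\rho$.

Otherwise, by~\eqref{eq:mom}, the matrix $A+\kappa s^2I_d$ is within $C\eps$ of $\ts(\ts)^\top$. The modulus of each lower eigenvalue is then at most $\chi$ times the top one, where $\chi=C\eps/s^2\le1/2$. The vector $(A+\kappa s^2I_d)^ku_0$ lies in the span above, and its angle with the line through $u_1$ has tangent at most $2\chi^k\sqrt d/\delta\le\chi$. Hence the top eigenvalue $\lambda$ of $A$ satisfies $0\le\lambda-\mu\lesssim s^2\chi^2$. The spectral gap is of order $s^2$, so $\ell(u,u_1)\lesssim\chi$. The Davis--Kahan theorem gives $\ell(u_1,\ts/s)\lesssim\chi$. Also $|\mu-(1-\kappa)s^2|\lesssim\eps$.

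In both cases $\ell(\vartheta,\ts)\lesssim\eps/(s+\rho)$ and $a_n-\kappa\|\vartheta\|^2=1+\mathcal O(\eps)$. Thus $\|w^0\|\le2R$ and $D(w^0)\lesssim\eps$. By Proposition~\ref{prop:descent}(a), $G(w^t)\le G(w^0)\lesssim\eps^2$ for all $t$, and the rates follow as in Appendix~\ref{app:main}. \qed

\subsection{Proof of part (b)}
Write $\X=\xi(\ts)^\top+\mathbf Z$, where $\xi$ is uniform on $\{\pm1\}^n$ and $\mathbf Z$ has independent standard Gaussian entries. Draw $\ts=s\zeta/\sqrt d$ with $\zeta$ uniform on $\{\pm1\}^d$. Note that $s\le1$. It suffices to bound the success probability of a deterministic algorithm under this prior. We first treat algorithms that are not given $a_n$.

\vspace{0.5em}\noindent\textbf{Normal form:} By Gram--Schmidt and by adding queries, we may assume that the queries are $x_1,y_1,\dots,x_{T+1},y_{T+1}$ in this order, that both families are orthonormal, and that $\widetilde\theta$ lies in the span of the $x_k$. Let $P_k$ and $P_k'$ be the projections onto $\{y_1,\dots,y_{k-1}\}^\perp$ and $\{x_1,\dots,x_k\}^\perp$. The new information in round $k$ consists of $P_k\X x_k$ and $P_k'\X^\top y_k$. These responses are components of $\X$ in mutually orthogonal subspaces. So, given $(\xi,\zeta)$ and the past, they are Gaussian with identity covariance on the ranges of $P_k$ and $P_k'$, and their means are
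\[
(x_k^\top\ts)P_k\xi\qquad\text{and}\qquad(y_k^\top\xi)P_k'\ts .
\]

\noindent\textbf{Change of measure:} Let $\mathbb Q$ be a law with the same prior and covariances, but with other conditional means. Consider the responses up to a fixed time, and let $V$ be the sum of the squared distances between the two sets of means. The likelihood ratio is $e^{S-V/2}$, where $S$ is the associated Gaussian martingale, and $\E_{\mathbb Q}e^{2S-2V}=1$. Let $E$ be an event determined by $(\xi,\zeta)$ and these responses, on which $V\le V_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cm}
\Pp(E)\le e^{V_0/2}\,\mathbb Q(E)^{1/2}.
\end{equation}

\noindent\textbf{Growth of the overlaps:} Put $\varrho=ns^2/d\ge1$, so that $s^2\varrho=q^2$. Let $\tau_k=\sqrt d\,(64q^2)^{k-1}$ and $\tau_k'=8\varrho\tau_k$. Call $x_k$ bad if $(x_k^\top\zeta)^2>\tau_k$, and call $y_k$ bad if $(y_k^\top\xi)^2>\tau_k'$.

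Consider the event that $x_k$ is the first bad query. Split it according to the values $b_j$, $j<k$, obtained by rounding $x_j^\top\ts$ towards zero to a multiple of $n^{-1/2}$. There are at most $(3\sqrt n)^k$ pieces. For one piece $E$, let $\mathbb Q$ use the mean $b_jP_j\xi$ for the response to $x_j$, and the mean $0$ for the response to $y_j$. Under $\mathbb Q$, the query $x_k$ is independent of $\zeta$, so Hoeffding's inequality gives $\mathbb Q(E)\le2e^{-\tau_k/2}$. On $E$,
\[
V\le k+s^2\sum_{j<k}\tau_j'\le k+\tau_k/4 .
\]
By~\eqref{eq:cm}, $\Pp(E)\le\sqrt2\,e^{k/2-\tau_k/8}$.

If $y_k$ is the first bad query, split instead according to the values $b_j$, $j<k$, obtained by rounding $y_j^\top\xi$ towards zero to an integer. Again there are at most $(3\sqrt n)^k$ pieces. Let $\mathbb Q$ use the mean $0$ for the response to $x_j$, and $b_jP_j'\ts$ for the response to $y_j$. Now $y_k$ is independent of $\xi$ under $\mathbb Q$, and $V\le k+\varrho\sum_{j\le k}\tau_j\le k+\tau_k'/4$ on the piece. So each piece has probability at most $\sqrt2\,e^{k/2-\tau_k'/8}$.

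We have $\tau_k,\tau_k'\ge\sqrt d$, $T\le\log d$ and $\log n\le d^{1/4}$. Summing over $k$ and over the pieces, some query is bad with probability at most $e^{-\sqrt d/10}$ once $d$ is large. Suppose that no query is bad. Since $(64q^2)^T\le d^{1/4}$, the projection of $\ts$ on the span of the $x_k$ has squared norm at most
\[
2s^2\tau_{T+1}/d\le2s^2d^{-1/4}\le s^2/2 .
\]
Then $\ell(\widetilde\theta,\ts)\ge s/\sqrt2$, and the algorithm fails.

\vspace{0.5em}\noindent\textbf{Revealing $a_n$:} Knowing $a_n$ is the same as knowing $N=\|\X\|_F^2$. Condition on $(\xi,\zeta)$, and let $p$ be the density of $N$. For every $\nu>0$, define $\Pp(\cdot\mid N=\nu)$ by restricting the Gaussian density to the sphere. We claim that, for every $\nu$ and every event $E$ determined by the responses to a fixed algorithm as above,
\begin{equation}\label{eq:side}
p(\nu)\,\Pp(E\mid N=\nu)\le\Pp(E)/2 .
\end{equation}
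To see this, express $\X$ through the responses and orthonormal coordinates for its unrevealed part. This change of variables is a sequence of orthogonal maps, each depending only on coordinates that it fixes. It therefore preserves the uniform measure on every sphere. Given the responses, $N$ is a known number plus a noncentral chi-square variable with $(n-T-1)(d-T-1)\ge2$ degrees of freedom. Such a variable has density at most $1/2$. Integrating this density over the responses in $E$ gives~\eqref{eq:side}.

Apply~\eqref{eq:side} to the success event of the algorithm run with the fixed input $\nu$ in place of $N$. Integrate over $\nu\le20nd$ and average over $(\xi,\zeta)$. Since $\E N\le2nd$, the success probability is at most
\[
\Pp(N>20nd)+10nd\,e^{-\sqrt d/10}\le\tfrac1{10}+10nd\,e^{-\sqrt d/10}\le\tfrac14
\]
for $d\ge d_0$. \qed

\end{document}
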